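# The price of punishment: a log-squared law for misreporting in dynamic supply chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manufacturer privately observes a fluctuating market potential and reports it to a supplier, who commits to a wholesale price policy for $T$ slots. We determine the least profit the supplier must give up, relative to the full-information Stackelberg solution, when reports are fully strategic. Potentials are IID on a finite set, the retail price is optimal slot by slot, and orders are observed through noise with a log-Lipschitz density. If rebates are allowed, the least loss is $\kappa\log T+O(1)$ for an explicit $\kappa$. If the policy is punitive, that is, it can only surcharge, the least loss is $(1+o(1))\frac{\kappa}{8}\log^2T$. If a punitive policy must also make every report truthful, the loss is linear in $T$. We further show that efficient punitive policies cost an honest manufacturer order $\sqrt{T\log T}$, and we find the exact constant. These laws extend to a general class of smooth payoffs. For linear demand, an $O(\log^2T)$ guarantee holds for arbitrary sequences of potentials and arbitrary zero-mean IID noise.

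## I. Introduction

In a supply chain (SC), the manufacturer usually knows more about demand than its supplier does. If the wholesale price follows the reported market potential, the manufacturer gains by reporting a weak market. Dhiman, Maurya, Kavitha and Sinha [1], adapting an idea from wireless scheduling [2], propose to deter this with *punitive* policies. The supplier quotes the full-information price and adds a surcharge when past reports look suspicious. Their aim is an SC that works as if information were symmetric. They study long-run averages against stationary misreporting.

This work asks how close *any* punitive policy can come to that aim against *any* reporting strategy. For IID potentials and noisy orders (assumptions **A**–**C** below), the answer is as follows.

| Policies | Least loss of the supplier over $T$ slots |
|---|---|
| Rebates allowed | $\kappa\log T+O(1)$ |
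| Punitive | $(1+o(1))\,\frac{\kappa}{8}\log^2T$ |
| Punitive, with every report truthful | $\Theta(T)$ |

The second line is the main result. Forbidding rebates multiplies the loss by $\frac18\log T$ asymptotically, whatever the payoffs, the prior and the noise within our assumptions. The nearly optimal punitive policy stores one number, and the expected number of false reports under it is bounded in $T$. The third line shows that this number cannot be made zero at sublinear loss.

Several strands of literature are related. Review strategies and quotas give approximate efficiency in long relationships [3], [4], including forecast sharing in SCs [5]. Rates of convergence are studied in [6], [7] for repeated games and agency, and in [8], [9] for allocation without money. For smooth allocation problems, Blanchard and Jaillet [9] determine the finite-horizon loss up to logarithmic factors and conjecture that a logarithm is necessary in their model. The recent preprint [10] obtains a logarithmic cost using payoff accounts and noisy feedback. We therefore regard the first line as a baseline, and claim neither its order nor its mechanism as new. Costly audits without priors are treated in [11].

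Our policies use promised utility [12]. Our lower bounds accumulate multipliers of incentive constraints, as in [13], and martingale arguments are also used for the speed limits in [7]. The third line is a relative of the inefficiency example of Radner, Myerson and Maskin [14]. To our knowledge, the log-squared law and the reserve inequality behind it (Lemma 3) are new.

## II. Model Description

**Demand-price relation:** We begin with the model of [1]. The potential takes values $\phi_1<\dots<\phi_L$, with $L\ge2$. Mean demand at retail price $P$ is $(\phi-\alpha P)^+$. The unit costs of the supplier and the manufacturer are $C_s,C_m\ge0$, and $\phi_1>\alpha(C_s+C_m)$.

As in [1], given the wholesale price $q$, the manufacturer sets the retail price that maximizes its profit in that slot. At potential $\phi_i$ the mean order is then
$$\mu_i(q)=\tfrac12\big(\phi_i-\alpha(q+C_m)\big)^+ .$$
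The supplier observes the order $Y=\mu_i(q)+\mathcal N$, where $\mathcal N$ is zero-mean noise, IID across slots.

**Utilities:** Put $x_i=(\phi_i-\alpha(C_s+C_m))/4$. The full-information Stackelberg price is $q_i^*=C_s+2x_i/\alpha$. Prices lie in $\mathcal P=[C_s,\ \phi_L/\alpha-C_m]$. The manufacturer's profit, and the supplier's loss relative to full information, are
$$u_i(q)=\frac{\mu_i(q)^2}{\alpha},\qquad \ell_i(q)=\min\Big\{\frac\alpha2(q-q_i^*)^2,\ \frac{2x_i^2}{\alpha}\Big\}.$$
We call this the *linear model*.

**General payoffs:** Theorems 1–4 use only the following three properties, on an interval $\mathcal P=[q_{\min},q_{\max}]$.

**A.** The functions $u_i,\ell_i$ are Lipschitz, and $u_i$ is nonincreasing. The loss $\ell_i\ge0$ vanishes only at an interior point $q_i^*$, and $q_1^*<\dots<q_L^*$. Both functions are $C^3$ near $q_i^*$, with $u_i'(q_i^*)<0<\ell_i''(q_i^*)$.

**B.** At potential $\phi_i$ and price $q$, the observation has a density $f_i(\cdot|q)>0$ with respect to a fixed measure. For some $\Lambda$,
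$$|\log f_i(y|q)-\log f_j(y|q')|\le\Lambda\big(\mathbf 1_{\{i\ne j\}}+|q-q'|\big).$$

A *score* $\psi=(\psi_1,\dots,\psi_L)$ credits the manufacturer with $\psi_j(y)$ when it reports $\phi_j$ and $y$ is observed. Write $E_{i,q}$ for expectation under $f_i(\cdot|q)$. The score is *incentive compatible* if
$$u_i(q_i^*)+E_{i,q_i^*}\psi_i\ \ge\ u_i(q_j^*)+E_{i,q_j^*}\psi_j\qquad\text{for all }i\ne j. \tag{1}$$

**C.** Some bounded score $\psi^\circ$ satisfies all the inequalities (1) strictly.

The linear model satisfies **A**. It satisfies **B** when the log-density of the noise is Lipschitz, as for logistic, Laplace and Student noise. Bounded noise, which [1] assumes, and Gaussian noise do not satisfy **B**. For them we prove only the upper bound of Section VI.

The linear model satisfies **C** for every noise law. Choose $\omega\in(0,1/\phi_L]$ with $Ee^{\mathrm i\omega\mathcal N}=\varrho e^{\mathrm i\vartheta}$ and $\varrho>0$, and take
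$$\psi^\circ_j(y)=H\cos\big(\omega(y-x_j)-\vartheta\big). \tag{2}$$
At mean order $\mu$ this has expectation $H\varrho\cos(\omega(\mu-x_j))$. Since $\mu_i(q_j^*)=(2x_i-x_j)^+$ equals $x_j$ only for $i=j$, a large $H$ makes (1) strict.

## III. Dynamic game with private information

There are $T$ slots, and $\tau=T-t+1$ always denotes the number left at the start of slot $t$. The potential in slot $t$ is $\phi_{I_t}$. Until Section VI, the $I_t$ are IID with known probabilities $\sigma_i>0$.

**Policies:** The supplier commits to a policy. In each slot the policy selects a price list $\mathbf q_t\in\mathcal P^L$ from past reports, past observations and a private random seed. The list may be published or concealed. The manufacturer sees $I_t$, reports $\hat I_t$, and is charged $Q_t=q_{t,\hat I_t}$. Both agents then see $Y_t$. The reporting strategy may be random and may depend on everything the manufacturer has seen.

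A policy is **punitive** if every list satisfies $q_{t,j}\ge q_j^*$ for all $j$.

**Loss and bill:** Put $r_i(q)=u_i(q_i^*)-u_i(q)$. The supplier's *loss*, the manufacturer's *bill* and the expected number of false reports are
$$R=E\sum_t\ell_{I_t}(Q_t),\qquad S=E\sum_t r_{I_t}(Q_t),\qquad N=\sum_tP(\hat I_t\ne I_t).$$
A best response minimizes $S$. An *outcome* is a policy together with a best response. Let $R_T^{\rm all}$ be the infimum of $R$ over all outcomes, and $R_T^{\rm pun}$ the infimum over outcomes with a punitive policy.

**Two constants:** Let $(I,Y)$ have the full-information law $\sigma_if_i(y|q_i^*)$. Define
$$v=\min\big\{\operatorname{Var}\psi_I(Y):\psi\text{ satisfies (1)}\big\},\qquad J=\sum_i\sigma_i\frac{u_i'(q_i^*)^2}{\ell_i''(q_i^*)},\qquad \kappa=\frac v{2J}.$$
Thus $v$ is the least risk that truthful incentives require. Charging the manufacturer a small amount $s$ through prices costs the supplier about $s^2/(2J)$. In the linear model, $2J$ equals the supplier's full-information profit per slot.

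The constant $v$ is the value of a finite quadratic program. In $L^2(I,Y)$, the constraints (1) read $\langle\psi,\xi^{ij}\rangle\ge u_i(q_j^*)-u_i(q_i^*)$, where
$$\xi^{ij}(I,Y)=\frac{\mathbf 1_{\{I=i\}}}{\sigma_i}-\frac{\mathbf 1_{\{I=j\}}}{\sigma_j}\,\frac{f_i(Y|q_j^*)}{f_j(Y|q_j^*)}.$$
Each $\xi^{ij}$ is bounded and has mean zero. By the Kuhn–Tucker conditions, the feasible score of least norm satisfies
$$\psi^*=\sum_{i\ne j}\eta_{ij}\xi^{ij},\quad \eta_{ij}\ge0,\qquad v=E(\psi^*)^2=\sum_{i\ne j}\eta_{ij}\big(u_i(q_j^*)-u_i(q_i^*)\big). \tag{3}$$
We have $v>0$, because $u_L(q_1^*)>u_L(q_L^*)$ makes the zero score infeasible.

The supplier cannot do without the orders. All proofs are in the Appendix.

**Proposition 1.** *In the linear model, there is $c>0$ such that every outcome whose policy ignores the orders has $R\ge cT$.*

## IV. Misreporting and a policy with rebates

Both of our policies keep a ledger $B_t$ of the manufacturer's debt and collect it through prices. For small $|s|$, define the list $\mathbf q(s)$ by
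$$q_i(s)=q_i^*+\theta(s)\frac{|u_i'(q_i^*)|}{\ell_i''(q_i^*)},\qquad\text{with $\theta(s)$ chosen so that }\sum_i\sigma_ir_i(q_i(s))=s.$$
Then $\theta(s)=s/J+O(s^2)$, the list is punitive for $s\ge0$, and
$$\sum_i\sigma_i\ell_i(q_i(s))=\frac{s^2}{2J}+O(|s|^3). \tag{4}$$
In the linear model, this list scales all markups $q_i^*-C_s$ by a common factor.

Let $\psi^a=(1-a)\psi^*+a\psi^\circ$ for $a\in[0,1]$. By **A**–**C**, there are $\gamma_0,C_1>0$ with the following properties at the list $\mathbf q(s)$:

- the score $\psi^a$ satisfies (1), with $\mathbf q(s)$ in place of $\mathbf q^*$, with slack at least $a\gamma_0-C_1|s|$;
- its variance under truthful reporting is at most $v+C_1(a+|s|)$.

In an *active* slot, the supplier chooses $(s_t,a_t)$, uses the list $\mathbf q(s_t)$, and updates
$$B_t=B_{t-1}-s_t-\zeta_t. \tag{5}$$
Here $\zeta_t$ is $\psi^{a_t}_{\hat I_t}(Y_t)$ minus its mean under truthful reporting at that list. The active slots form an initial segment $1,\dots,m$, and we write $\tau^\circ=T-m$.

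**Policy with rebates:** Fix a small $c_0>0$ and a large $\tau_0$, and start from $B_0=0$. While $\tau>\tau_0$ and $|B_{t-1}|\le c_0\tau$, use
$$s_t=B_{t-1}/\tau,\qquad a_t=C_1|s_t|/\gamma_0+1/\tau.$$
Afterwards, ignore reports and quote the constant price $q$ that solves $\sum_i\sigma_ir_i(q)=B_m/\tau^\circ$.

**Theorem 1.** *Under **A**–**C**, $R_T^{\rm all}=\kappa\log T+O(1)$. Under the policy above, truthful reporting is a best response, and every best response has $S=0$ and $R\le\kappa\log T+O(1)$.*

*Remark.* Rebates need careful accounting. The second policy of [1] adds a signed correction to the price, and this can be exploited. If the manufacturer always reports $\phi_L$, then by [1, Theorem 2(i)] its long-run mean order tends to $x_L$ as the penalty parameter grows. By Jensen's inequality, its profit rate is then at least $x_L^2/\alpha-o(1)$, which exceeds the truthful rate $\sum_i\sigma_ix_i^2/\alpha$. So part (iii) of that theorem fails for this strategy. We do not use it.

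## V. Punitive policies

A punitive supplier cannot repay a negative debt. It must therefore open the ledger with a reserve and collect that reserve gradually.

**Reserve policy:** Fix $\varepsilon\in(0,1/20)$ and $p\in[0,1/2)$. Put $k=\lceil1/\varepsilon\rceil$ and
$$b(\tau)=\sqrt{(1-2p+3\varepsilon)\,v\,\tau\log\tau}.$$
Start from $B_0=b(T)$. While $\tau>\tau_0$ and $B_{t-1}-b(\tau)\le c_0\tau$, use (5) with a fixed small $a>0$ and
$$s_t=\frac k\tau\big(B_{t-1}-b(\tau)\big)^+. \tag{6}$$
Afterwards, quote $q_{\max}$ whatever the report. The constants $a,c_0,\tau_0$ are specified in the Appendix and do not depend on $T$.

The main result shows that this policy is asymptotically optimal.

**Theorem 2.** *Under **A**–**C**,*
$$R_T^{\rm pun}=(1+o(1))\,\frac\kappa8\,\log^2T .$$
*Under the reserve policy with $p=0$, every strategy whose bill is at most that of truthful reporting satisfies*
$$R\le e^{8\varepsilon}\,\frac\kappa8\log^2T+C_\varepsilon\log T,\qquad N\le C_\varepsilon .$$

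The factor $1/8$ has an informal explanation. With $\tau$ slots left, the remaining scores fluctuate on the scale $\sqrt{v\tau}$. A negative debt of that size would be recovered by lying, at a proportional cost to the supplier. The supplier can afford this only with probability about $\tau^{-1/2}$, which calls for a reserve of $\sqrt{v\tau\log\tau}$. Running this reserve down costs about $\kappa\log\tau/(4\tau)$ per slot, and these costs sum to $\frac\kappa8\log^2T$.

The manufacturer pays for the reserve even when it is honest. The next result gives the trade-off between the two agents.

**Theorem 3.** *Assume **A**–**C** and fix $p\in(0,1/2)$. Among punitive outcomes with $R\le T^p$, the infimum of the bill is*
$$(1+o(1))\sqrt{(1-2p)\,v\,T\log T}.$$
*Punitive outcomes with $R\le T^{o(1)}$ have $S\ge(1-o(1))\sqrt{vT\log T}$. The reserve policy with $p=0$ attains this bound within a factor $1+2\varepsilon$ for large $T$.*

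Truthful reporting never has a smaller bill than a best response, so these lower bounds apply to an honest manufacturer as well.

Finally, the few false reports in Theorem 2 cannot be eliminated.

**Theorem 4.** *Under **A**–**C**, there is $c>0$ such that every punitive outcome with $N=0$ has $R\ge cT$ and $S\ge cT$.*

## VI. Arbitrary market fluctuations

With a different constant, the reserve policy needs no model of the market.

**Theorem 5.** *Consider the linear model with any known zero-mean IID noise. There are a constant $C$ and, for every $T\ge2$, a punitive policy with the following property. Let $(I_t)$ be any random sequence independent of the noise, possibly known to the manufacturer in advance. Then every strategy whose bill is at most that of truthful reporting has*
$$R\le C\log^2T,\qquad N\le C.$$
*Neither the policy nor $C$ depends on the law of $(I_t)$.*

This covers Markov, seasonal and unknown demand. When the noise satisfies **B**, Theorem 2 shows that the order $\log^2T$ cannot be improved.

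## VII. Conclusions

Under our assumptions, punishment alone brings an SC within order $\log^2T$ of the supplier's full-information profit, and no closer. It does so only by tolerating rare lies and by charging an honest manufacturer order $\sqrt{T\log T}$. Rebates remove both drawbacks and lower the loss to $\kappa\log T+O(1)$. We have kept the assumption of [1] that the retail price is optimal slot by slot. A manufacturer that distorts its retail price to influence the ledger, and exact constants for Markov potentials, are left open.

## Appendix

Constants $c,C>0$ may depend on the model, $\varepsilon$ and $p$. They never depend on $T$ or on the outcome considered.

Let $\mathcal G_t$ be generated by both agents' seeds and everything that happens through slot $t$. Given $\mathcal G_{t-1}$, the report is a function of $I_t$. Hence $Q_t=W^t_{I_t}$ for a $\mathcal G_{t-1}$-measurable vector $W^t\in\mathcal P^L$. Write $r_t=r_{I_t}(Q_t)$ and
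$$\bar\ell(W)=\sum_i\sigma_i\ell_i(W_i),\qquad\bar r(W)=\sum_i\sigma_ir_i(W_i),\qquad z(W)=\max_i|W_i-q_i^*|.$$
A subscript $t$ on these functions means evaluation at $W^t$.

### Two basic lemmas

**Lemma 1.**

*(a) $cz^2\le\bar\ell\le Cz^2$ and $|\bar r|\le Cz$.*

*(b) For $\lambda\in\mathbb R$, $Z\ge0$ and $\rho=|\lambda|+Z$,*
$$\bar\ell+\lambda\bar r-Zz\ \ge\ -\tfrac12J\lambda^2-C(\rho^3+Z\rho).$$

*(c) Under a punitive policy, $-\bar r_t\le C\bar\ell_t$ for every strategy.*

*Proof.* Part (a) follows from **A** and compactness.

For (b), if $z\ge C'\rho$ with $C'$ large, the left side is nonnegative by (a). Otherwise, replace $\ell_i$ by its quadratic Taylor term and $r_i$ by its linear one. The error is $O(\rho^3)$, the resulting quadratic has minimum $-J\lambda^2/2$, and $Zz\le C'Z\rho$.

For (c), let $\delta$ be half the smallest gap between the $q_i^*$. If $z_t\ge\delta$, the claim follows from (a). If $z_t<\delta$, the prices $W_i^t$ are distinct, so the map $i\mapsto j(i)$ from potentials to reports is injective. Also $q^*_{j(i)}\le W^t_i<q_i^*+\delta$, so $j(i)\le i$. Hence $j(i)=i$ for all $i$. Thus $W^t\ge\mathbf q^*$ and $\bar r_t\ge0$. ∎

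With the multipliers of (3), define
$$\xi_t=\sum_{i\ne j}\eta_{ij}\Big(\frac{\mathbf 1_{\{I_t=i\}}}{\sigma_i}-\frac{\mathbf 1_{\{I_t=j\}}}{\sigma_j}\frac{f_i(Y_t|Q_t)}{f_j(Y_t|Q_t)}\Big),\qquad g(W)=\sum_{i\ne j}\eta_{ij}\big(u_i(W_j)-u_i(W_i)\big).$$
By (3), **A** and **B**,
$$E[\xi_t|\mathcal G_{t-1}]=0,\qquad|\xi_t|\le C,\qquad E[\xi_t^2|\mathcal G_{t-1}]\le v+Cz_t,\qquad g_t\ge v-Cz_t. \tag{7}$$

**Lemma 2.** *Let $Z_t\ge0$ be bounded functions of $(I_s,Q_s,Y_s)_{s<t}$, and put $\lambda_t=\sum_{s\le t}Z_s\xi_s$. In every outcome,*
$$\sum_tE\big[Z_tg_t+\lambda_{t-1}\bar r_t\big]\le0.$$

*Proof.* Fix $t$, a pair $i\ne j$, and an event $A$ determined by $(I_s,Q_s,Y_s)_{s<t}$. Consider the following deviation. On $A\cap\{I_t=i\}$, the manufacturer follows its strategy, in slot $t$ and afterwards, as if $I_t$ had been $j$.

It then pays $W^t_j$ in slot $t$. The future unfolds as on $\{I_t=j\}$, except that $Y_t$ has density $f_i(\cdot|W_j^t)$. Let $r_{>t}=\sum_{s>t}r_s$. The deviation cannot lower the bill, so after division by $\sigma_i$,
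$$E\Big[\mathbf 1_A\Big(r_i(W_i^t)+\frac{\mathbf 1_{\{I_t=i\}}}{\sigma_i}r_{>t}\Big)\Big]\le E\Big[\mathbf 1_A\Big(r_i(W_j^t)+\frac{\mathbf 1_{\{I_t=j\}}}{\sigma_j}\frac{f_i(Y_t|Q_t)}{f_j(Y_t|Q_t)}r_{>t}\Big)\Big].$$
By linearity and monotone limits, we may replace $\mathbf 1_A$ by $Z_t$. Weighting by $\eta_{ij}$ and summing gives $E[Z_tg_t+Z_t\xi_tr_{>t}]\le0$. Finally,
$$\sum_tE[Z_t\xi_tr_{>t}]=\sum_sE[\lambda_{s-1}r_s]=\sum_sE[\lambda_{s-1}\bar r_s].\qquad∎$$

### Proof of Proposition 1

If the policy ignores orders, the manufacturer can simulate them from its own seed. We may therefore take $Y_t$ to be constant. The proof of Lemma 2 is valid for any nonnegative multipliers. Take $\eta_{12}=\eta_{21}=1$, all others zero, and $Z_t=1$.

Then $\xi_t=0$, so $\sum_tEg_t\le0$. But $g$ is Lipschitz, and
$$g(\mathbf q^*)=\int_{q_1^*}^{q_2^*}(\mu_2-\mu_1)\,dq>0.$$
Hence $\sum_tEz_t\ge cT$. Lemma 1(a) and Cauchy–Schwarz give $R\ge cT$. ∎

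### Proof of Theorem 1

**Lower bound:** Take $Z_t=1/(J\tau)$ in Lemma 2. By (7),
$$\sum_tE\lambda_{t-1}^2\le\sum_t\tau Z_t^2E\xi_t^2\le\frac1J\sum_tZ_t(v+CEz_t).$$
Add the inequality of Lemma 2 to $R=\sum_tE\bar\ell_t$, and use (7) and the last display. This gives
$$R\ge\frac v2\sum_tZ_t+\sum_tE\Big[\bar\ell_t+\lambda_{t-1}\bar r_t-CZ_tz_t+\tfrac12J\lambda_{t-1}^2\Big].$$
Azuma's inequality gives $E|\lambda_{t-1}|^3\le C\tau^{-3/2}$. By Lemma 1(b), the $t$-th expectation above is therefore at least $-C\tau^{-3/2}$. Hence $R\ge\kappa\log T-C$.

**Ledger identity:** For either policy, let $X_t=-r_t+s_t+\zeta_t$ in active slots and $X_t=0$ otherwise. Let $\pi_t$ be the conditional probability, given $\mathcal G_{t-1}$, that slot $t$ is active and the report is false.

Under a truthful report, $X_t$ has conditional mean zero. If the score has slack $\gamma_t$, then in general $E[X_t|\mathcal G_{t-1}]\le-\gamma_t\pi_t$. By (5),
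$$S=B_0-E\sum_tX_t+E\Big[-B_m+\sum_{t>m}r_t\Big]. \tag{8}$$

**Upper bound:** Assume $T>\tau_0$. Put $h_t=B_{t-1}/\tau$ for $t\le m+1$, and freeze $h$ afterwards. In active slots,
$$h_{t+1}=h_t-\zeta_t/(\tau-1).$$
Thus $|B_m/\tau^\circ|\le c_0+C/\tau_0$. The function $\sum_i\sigma_ir_i(q)$ is negative at $q_{\min}$ and positive at $q_{\max}$. So for small $c_0$ and large $\tau_0$, the final constant price exists, and also $a_t\le1$.

That price makes the last expectation in (8) zero, and the slack is at least $\gamma_0/\tau$. Hence the least bill is $0$, and it is attained exactly by the strategies that are almost surely truthful in active slots.

For such a strategy, $h$ is a martingale. Azuma's inequality gives $P(|h_t|>x)\le2e^{-c\tau x^2}$. Therefore $E\tau^\circ\le C$, $E|h_t|^3\le C\tau^{-3/2}$, and $E\zeta_t^2\le v+C\tau^{-1/2}$, where $\zeta_t=0$ in inactive slots. It follows that
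$$Eh_t^2\le\sum_{n\ge\tau}\frac{v+Cn^{-1/2}}{n^2}\le\frac v\tau+C\tau^{-3/2}.$$
By (4), $R\le\sum_tE\big[h_t^2/(2J)+C|h_t|^3\big]+CE\tau^\circ\le\kappa\log T+C$. ∎

### Proof of the lower bounds in Theorems 2 and 3

Let $S_n=\sum_{t>T-n}Er_t$ be the bill over the last $n$ slots. The next lemma shows that every efficient punitive outcome carries a reserve at every time scale.

**Lemma 3 (Reserve inequality).** *For $\varepsilon\in(0,1/20)$ there is $C_\varepsilon$ such that, in every punitive outcome and whenever $C_\varepsilon\le K\le n\le T$,*
$$S_n+C_\varepsilon KR\ \ge\ (1-5\varepsilon)\sqrt{2vn\log K}.$$

*Proof.* By Lemma 1(c), $S_n\ge-CR$. So the claim holds, for large $C_\varepsilon$, if $KR>\sqrt{n\log K}$. Assume from now on that $KR\le\sqrt{n\log K}$, and put
$$\beta=\sqrt{\frac{2(1-3\varepsilon)\log K}{vn}}.$$
By taking $C_\varepsilon$ large, we can make $\beta$, $KR/n$ and $1/\log K$ as small as needed.

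For $t\le T-n$, put $M_t=1$ and $Z_t=0$. For later $t$, put
$$Z_t=\beta M_{t-1}\mathbf 1_{\{M_{t-1}<K\}},\qquad M_t=M_{t-1}+Z_t\xi_t.$$
Then $M$ is a martingale with $0<M_t\le2K$, and it is frozen once it reaches $K$. Apply Lemma 2 with $\lambda_t=M_t-1$, and then Lemma 1(c):
$$\sum_tE[Z_tg_t]\le S_n-\sum_{t>T-n}E[M_{t-1}\bar r_t]\le S_n+CKR. \tag{9}$$

We next show that $M$ rarely reaches $K$ under the measure $d\tilde P=M_T\,dP$. By (7) and Lemma 1(a),
$$E[\xi_t^2|\mathcal G_{t-1}]\le(1+\varepsilon)v+C\bar\ell_t,\qquad g_t\ge(1-\varepsilon)v-C\bar\ell_t. \tag{10}$$
The increments of $\log M$ are bounded by $C\beta$. Before freezing, their conditional mean under $\tilde P$ is
$$E\big[(1+\beta\xi_t)\log(1+\beta\xi_t)\,\big|\,\mathcal G_{t-1}\big]\le\beta^2\Big(\frac{(1+2\varepsilon)v}2+C\bar\ell_t\Big).$$
Since $(1+2\varepsilon)(1-3\varepsilon)\le1-\varepsilon$,
$$\log M_T\le(1-\varepsilon)\log K+C\beta^2\sum_t\bar\ell_t+U,$$
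where $U$ is a sum of $\tilde P$-martingale differences with $\tilde EU^2\le Cn\beta^2\le C\log K$. Also $\tilde E\sum_t\bar\ell_t\le2KR$.

On $\{M_T\ge K\}$, one of the last two terms is at least $\frac\varepsilon2\log K$. The inequalities of Chebyshev and Markov give
$$\tilde P(M_T\ge K)\le\frac C{\log K}+\frac{CKR}n\le\varepsilon.$$
Hence $EZ_t=\beta\tilde P(M_{t-1}<K)\ge(1-\varepsilon)\beta$ for $t>T-n$. Since $Z_t\le K$, (10) gives
$$\sum_tE[Z_tg_t]\ge(1-\varepsilon)^2\beta vn-CKR\ge(1-5\varepsilon)\sqrt{2vn\log K}-CKR.$$
Combine this with (9). ∎

**Theorem 3:** If $R\le T^p$, take $n=T$ and $K=T^{1/2-p}$. Then
$$S\ge(1-5\varepsilon)\sqrt{(1-2p)vT\log T}-C\sqrt T.$$
Let $\varepsilon\downarrow0$. When $R\le T^{o(1)}$, the bound holds for every $p>0$, and we let $p\downarrow0$ as well.

**Theorem 2:** We may assume $R\le\log^3T$. Put $n_0=\lceil e^{\sqrt{\log T}}\rceil$ and $b_0(n)=\sqrt{vn\log n}$. For $n_0\le n\le T$, apply Lemma 3 with $K=\sqrt n/\log^3T$. Uniformly in $n$, we have $\log K=(\frac12-o(1))\log n$ and $KR\le\sqrt n$. So for large $T$,
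$$S_n\ge(1-6\varepsilon)\,b_0(n),\qquad n_0\le n\le T. \tag{11}$$

The function $b_0$ is concave, so $\delta_n=b_0(n)-b_0(n-1)$ is decreasing. Since $b_0'(x)^2=v(\log x+1)^2/(4x\log x)$,
$$D:=\sum_{n=n_0+1}^T\delta_n^2=\frac v8\log^2T+O(\log T).$$
Put $y_\tau=\delta_{\max(\tau,n_0)}/J$ for $\tau\le T$, and $y_{T+1}=0$. Lemma 1(b), with $\lambda=-y_\tau$ and $Z=0$, gives
$$R\ge\sum_ty_\tau Er_t-\sum_{\tau\le T}\Big(\tfrac12Jy_\tau^2+Cy_\tau^3\Big).$$
The second sum is $D/(2J)+O(\log T)$. For the first, summation by parts and (11) give
$$\sum_ty_\tau Er_t=\sum_{n=n_0}^T(y_n-y_{n+1})S_n\ge(1-6\varepsilon)\sum_{n=n_0}^T(y_n-y_{n+1})b_0(n)\ge(1-6\varepsilon)\frac DJ.$$
Therefore $R\ge(1-12\varepsilon)\frac\kappa8\log^2T-C\log T$. Let $\varepsilon\downarrow0$. ∎

### Proof of the upper bounds in Theorems 2 and 3

**Choice of constants:** Choose $a>0$, and then $\bar s>0$, so that for $0\le s\le\bar s$:

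- the slack is at least some $\gamma>0$;
- the truthful variance of the score is at most $(1+\varepsilon)v$;
- $\bar\ell(\mathbf q(s))\le(1+\varepsilon)s^2/(2J)$.

Let $\bar\zeta$ bound $|\zeta_t|$. Put $\rho_0=\min_ir_i(q_{\max})>0$, $c_0=\min(\bar s/k,\rho_0/4)$, and $d_\tau=b(\tau)-b(\tau-1)$. Choose $\tau_0\ge\max(k^2,4\bar\zeta/c_0)$ so large that, for all $\tau\ge\tau_0$,
$$d_\tau\le c_0/2,\qquad b(\tau+1)+c_0(\tau+1)+\bar\zeta\le\rho_0\tau/2.$$
Assume $T>\tau_0$. Then $0\le s_t\le\bar s$, so the policy is punitive, and $B_m\le\rho_0\tau^\circ/2$ on every path. Set $s_t=\zeta_t=0$ in inactive slots, and write $N_a=\sum_tE\pi_t$. By (8), every strategy satisfies
$$S\ge b(T)+\gamma N_a+\tfrac12\rho_0E\tau^\circ, \tag{12}$$
while truthful reporting has
$$S^{\rm tr}\le b(T)+E^{\rm tr}B_m^-+CE^{\rm tr}\tau^\circ. \tag{13}$$
Here $x^-=\max(-x,0)$.

**Step 1: a drift inequality for every strategy.** Put $F_1=0$. Put $F_{t+1}=(B_t-b(\tau-1))^+$ if slot $t$ is active, and $F_{t+1}=0$ otherwise. Let $h_t=F_t/\tau$ and $V_t=F_t^2/\tau$, so that $s_t\le kh_t$. In an active slot,
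$$F_{t+1}\le\big((1-k/\tau)F_t+d_\tau-\zeta_t\big)^+,\qquad F_t\le c_0\tau,\qquad\big|E[\zeta_t|\mathcal G_{t-1}]\big|\le C\pi_t.$$
For $\tau\ge k^2$ we have
$$\frac{(1-k/\tau)^2}{\tau-1}\le\frac{\tau-2k+2}{\tau^2},\qquad\frac{1-k/\tau}{\tau-1}\le\frac1\tau.$$
Square the bound on $F_{t+1}$ and divide by $\tau-1$:
$$E[V_{t+1}|\mathcal G_{t-1}]\le V_t-(2k-2)h_t^2+2d_\tau h_t+C/\tau+C\pi_t.$$
Using $2dh\le(k-1)h^2+d^2/(k-1)$, we obtain
$$E[V_{t+1}|\mathcal G_{t-1}]\le V_t-(k-1)h_t^2+\frac{d_\tau^2}{k-1}+\frac C\tau+C\pi_t. \tag{14}$$
This also holds in inactive slots with $\tau>\tau_0$, since there $V_{t+1}=0$ and $V_t\ge(k-1)h_t^2$. Summing (14) gives
$$\sum_tEs_t^2\le\Big(\frac k{k-1}\Big)^2\sum_{\tau=\tau_0+1}^Td_\tau^2+C(\log T+N_a). \tag{15}$$

In Steps 2–4 the manufacturer is truthful, so $(\zeta_t)$ is a martingale difference sequence.

**Step 2: the size of a surcharge.** By (14),
$$EV_{t+1}\le(1-3/\tau)EV_t+C\log\tau/\tau.$$
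Also $\log\tau-\log(\tau-1)\le2\log\tau/\tau$. Induction from $V_1=0$ gives $EV_t\le C\log\tau$ for $\tau\ge\tau_0$. Hence
$$Es_t\le C\sqrt{\log\tau/\tau}. \tag{16}$$

**Step 3: early termination is rare.** We use a standard exponential drift argument [15]. Put $G_t=F_t-c_0\tau/2$.

Suppose slot $t$ is active and $G_t>0$. Then $(1-k/\tau)F_t\ge\bar\zeta$, so $F_{t+1}=(1-k/\tau)F_t+d_\tau-\zeta_t$. Consequently $G_{t+1}\le G_t-c_0-\zeta_t$. In every other case, $G_{t+1}\le C$.

By Hoeffding's lemma, for a small $\nu>0$,
$$Ee^{\nu G_{t+1}}\le e^{-\nu c_0/2}Ee^{\nu G_t}+C.$$
So $Ee^{\nu G_t}\le C$. For $\tau>\tau_0$, the event $\{\tau^\circ=\tau\}$ implies $G_t>c_0\tau/2$, which has probability at most $Ce^{-c\tau}$. Thus $E^{\rm tr}\tau^\circ\le C$.

**Step 4: unpaid credit is small.** Put $A_t=\sum_{s\ge t}\zeta_s$. The sequence $\Gamma_t=B_t-A_{t+1}$, for $0\le t\le m$, starts at $b(T)-A_1$, falls by $s_t$ in slot $t$, and ends at $B_m$. If $s_t>0$, then (6) gives $B_{t-1}-s_t\ge b(\tau)$, so $\Gamma_t\ge b(\tau)-A_t$. Hence, on every path,
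$$B_m^-\le(A_1-b(T))^++\sum_ts_t\mathbf 1_{\{A_t>b(\tau)\}}. \tag{17}$$
Take $\beta_\tau=b(\tau)/((1+\varepsilon)v\tau)$, and note that $\tau\beta_\tau^3$ is bounded. For $\tau>\tau_0$,
$$E\big[e^{\beta_\tau(A_t-b(\tau))}\,\big|\,\mathcal G_{t-1}\big]\le\exp\Big(-\frac{b(\tau)^2}{2(1+\varepsilon)v\tau}+C\tau\beta_\tau^3\Big)\le C\tau^{-(1-2p+\varepsilon)/2}.$$
Now $s_t$ is $\mathcal G_{t-1}$-measurable, and $x^+\le e^{\beta x}/\beta$. So (16) and (17) give
$$E^{\rm tr}B_m^-\le CT^{p-\varepsilon/2}+C\sum_{\tau\le T}\sqrt{\log\tau}\;\tau^{-1+p-\varepsilon/2}.$$
Let $\Delta_T$ be one plus the right side. Then $\Delta_T=O(1)$ if $p=0$, and $\Delta_T=o(T^p)$ if $p>0$.

**Step 5: conclusion.** Consider any strategy with $S\le S^{\rm tr}$. This includes all best responses, which exist by backward induction. By (12), (13) and Steps 3–4,
$$S\le b(T)+C\Delta_T,\qquad N\le N_a+E\tau^\circ\le C\Delta_T.$$
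Each false report and each inactive slot costs the supplier at most $C$. Moreover,
$$\sum_{\tau=\tau_0+1}^Td_\tau^2\le(1+3\varepsilon)\frac v8\log^2T+C\log T,\qquad\frac k{k-1}\le1+2\varepsilon.$$
So (15) gives
$$R\le\frac{1+\varepsilon}{2J}\sum_tEs_t^2+C\Delta_T\le e^{8\varepsilon}\frac\kappa8\log^2T+C\log T+C\Delta_T.$$
For $p=0$, this is the bound in Theorem 2, and the bound on $S$ is the last assertion of Theorem 3. For $p>0$, it gives $R\le T^p$ for large $T$, with $S\le(1+o(1))b(T)$. Letting $\varepsilon\downarrow0$ completes both theorems. ∎

### Proof of Theorem 4

When $N=0$, we have $W^t=\mathbf q_t\ge\mathbf q^*$ almost surely. Assumption **A** then gives $\bar r_t\ge cz_t$, so $g_t\ge v-C\bar r_t$ by (7). Choose a constant $\beta>0$ so small that
$$\beta g_t+\bar r_t\ge\beta v,\qquad\beta|\xi_t|\le\tfrac12.$$
Apply Lemma 2 with $M_t=\prod_{s\le t}(1+\beta\xi_s)$ and $Z_t=\beta M_{t-1}$, so that $\lambda_t=M_t-1$. Since $EM_{t-1}=1$,
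$$S\ge\sum_tE\big[M_{t-1}(\beta g_t+\bar r_t)\big]\ge\beta vT.$$
Lemma 1(a) and Cauchy–Schwarz give $S^2\le CTR$. Hence $R\ge cT$. ∎

### Proof of Theorem 5

Define the list by $r_j(q_j(s))=s$ separately for each $j$. For small $s\ge0$, it is punitive and $\ell_j(q_j(s))\le Cs^2$. With $\omega,\vartheta,\varrho$ as in (2), use the following score after report $j$:
$$\zeta_t=H\Big[\cos\big(\omega(Y_t-\mu_j(q_j(s_t)))-\vartheta\big)-\varrho\Big].$$
Include the whole sequence $(I_t)$ in $\mathcal G_0$. A truthful report gives $r_t=s_t$ and $E[\zeta_t|\mathcal G_{t-1}]=0$.

For small $s$, the gaps $|\mu_i(q_j(s))-\mu_j(q_j(s))|$ with $i\ne j$ lie in $[c,\phi_L]$. A false report therefore gives $E[\zeta_t|\mathcal G_{t-1}]\le-cH$. For large $H$, we obtain $E[X_t|\mathcal G_{t-1}]\le-\pi_t$, with equality under truthful reporting.

Run the reserve policy with these lists and scores, taking $p=0$, a fixed $\varepsilon$, and $4H^2$ in place of $v$. Inequalities (12)–(13) and Steps 1–5 use only:

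- the conditional means just established;
- a bound on $|\zeta_t|$ and on its conditional variance;
- the bounds $\rho_0\le r_t\le C$ in inactive slots;
- a loss of at most $Cs_t^2$ in truthful active slots.

All of these hold for every sequence $(I_t)$. Hence $R\le C\log^2T$ and $N\le C$. For $T\le\tau_0$, quoting $q_{\max}$ throughout gives the same bounds after enlarging $C$. ∎
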